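# Entropic barriers around the typical local optima of the $p$-spin Ising model

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the local optima which dominate the complexity of the Ising $p$-spin model are avoided by a broad class of single-spin dynamics. The class contains random and natural adaptive walks, Glauber and Metropolis dynamics with any temperature schedule, and tapping. It does not contain the greedy walk.

For every $p\ge2$ and every field $h$ we identify a set of *repelling* optima. With high probability, a walk of this class started at random stays at a distance of order $N$ from all of them for an exponentially long time, and an adaptive walk run until it stops does not end in one.

The remaining optima are an exponentially small fraction of the average number of optima, in any field and in any energy window where that average is at least one. They are also an exponentially small fraction in a typical sample, for every $p\ge2$ in zero or sufficiently weak field. For large $p$ and $h=0$ this holds within each energy window whose annealed complexity is bounded away from zero. In particular, the flat-measure (Edwards) hypothesis fails for the absorbing states of the zero-temperature dynamics of the Sherrington–Kirkpatrick model.

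## 1 Introduction

Kauffman and Levin [1] described adaptation as an uphill walk on a rugged fitness landscape, and Amitrano, Peliti and Saber [2] proposed the Ising $p$-spin glass as such a landscape. A genotype is a state $s\in\{\pm1\}^N$ with fitness
$$F(s)=\sum_{|I|=p}J_I\,s_I+h\sum_i s_i,\qquad s_I=\prod_{i\in I}s_i. \tag{1}$$
The couplings $J_I$ are independent centred Gaussians of variance $v=p!/(2N^{p-1})$, and $\langle\cdot\rangle$ denotes the average over them. The energy density is $\epsilon=-F/N$. The case $p=2$ is the Sherrington–Kirkpatrick (SK) model.

Flipping spin $i$ changes the fitness by $-2\Delta_i(s)$, where $\Delta_i(s)=s_i\,\partial_iF(s)$ is its *stability*. The spin is *unstable* if $\Delta_i<0$. Let $\mathcal O$ be the set of local optima, the states with all stabilities positive. Let $\mathcal O_E$ be the set of those with $\epsilon\in E$.

The average number of optima was computed for $p=2$ in [3], and proved in [4]; see [5] for mixed models. De Oliveira and Fontanari [6] obtained it for general $p$, $h$ and $\epsilon$, together with the average number of pairs of optima. Their stated purpose was to characterize the fixed points of adaptive walks. They also noticed a dip in the number of pairs at overlap close to one.

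Such counts describe the end points of walks only if the dynamics samples the optima roughly uniformly, either overall or at a given energy. This is the Edwards hypothesis [7]. Simulations of the SK model contradict it [8, 9]: the states reached have very few small stabilities, whereas most optima have many. Eastham, Blythe, Bray and Moore [9] explained this with an approximate Markov model; see also [10].

Existing rigorous results concern other optima or shorter times. Huang and Sellke [11] showed that Lipschitz and low-degree algorithms cannot find *gapped* optima, whose stabilities are bounded away from zero. Typical optima are not gapped. The mean-field equations of [12] describe a block version of the dynamics for a bounded number of sweeps, so they do not reach the absorption time. For the binary perceptron, stable algorithms find an isolated solution with probability at most about $0.84$ [13]. The theory of accessible paths [14] asks whether an uphill path exists, and not whether a walk will follow it.

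Here we prove that typical optima are avoided up to absorption, and for exponentially long times at any temperature.

By a *walk* we mean a random process $s_0,s_1,\dots$ which at each step either stays put or flips one spin. Let $a_t(i)$ be the conditional probability, given the past, that it flips spin $i$ at time $t$. This may depend in any way on the couplings and on the past. The walk is *$K$-fair* if, for every spin $i$ and every unstable spin $j$,
$$a_t(i)\le K\Big(1+\frac{|\Delta_i(s_t)|}{|\Delta_j(s_t)|}\Big)a_t(j). \tag{2}$$
It is *adaptive* if it flips an unstable spin at every step until none is left.

Condition (2) holds with $K=1$ whenever $a_t(i)$ is a nondecreasing function $a(g)$ of the fitness gain $g$ and $a(g)/g$ is nonincreasing for $g>0$. The function may change from step to step. This covers:

- the random adaptive walk, $a\propto\mathbf 1_{g>0}$;
- the natural adaptive walk, $a\propto g_+$, and Kimura's fixation probability;
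- Glauber and Metropolis dynamics with any schedule of temperatures in $[0,\infty]$;
- tapping, in which quenches alternate with flips of uniformly chosen spins.

Distances below are Hamming distances.

**Theorem 1.** *Fix $p\ge2$, $h\in\mathbb R$ and $K\ge1$. There are constants $\alpha,c>0$ and a set $\mathcal R\subset\mathcal O$, determined by the couplings, such that the following hold for large $N$.*

*(a) With probability at least $1-e^{-N}$ over the couplings, every $K$-fair walk with a uniformly random start has probability at most $e^{-cN}$ of coming within distance $\alpha N$ of $\mathcal R$ in its first $e^{cN}$ steps. If the walk is adaptive, it ends in $\mathcal R$ with probability at most $e^{-cN}$.*

*(b) For every Borel set $E\subset\mathbb R$,*
$$\langle|\mathcal O_E\setminus\mathcal R|\rangle\le e^{-cN}\langle|\mathcal O_E|\rangle+e^{-N}.$$

Part (b) concerns the averaged counts studied in [6]. The next theorem concerns a single sample.

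**Theorem 2.** *Let $\mathcal R$ be the set of Theorem 1.*

*(a) For every $p\ge2$ and $K\ge1$ there are $h_0,c>0$ such that, for $|h|\le h_0$ and large $N$, with probability at least $1-e^{-cN}$,*
$$|\mathcal O\setminus\mathcal R|\le e^{-cN}|\mathcal O|.$$

*(b) For every $\eta>0$ there is $p_0$ with the following property. Let $p\ge p_0$ and $h=0$, and let $E$ be an open interval with $\langle|\mathcal O_E|\rangle\ge e^{\eta N}$ for all large $N$. Then for some $c>0$ and large $N$, with probability at least $1-e^{-cN}$,*
$$|\mathcal O_E\setminus\mathcal R|\le e^{-cN}|\mathcal O_E|.$$

Theorems 1(a) and 2(a) together give the failure of the Edwards hypothesis.

**Corollary 3.** *For $p\ge2$ and $|h|\le h_0$ there is $c>0$ such that the following holds for large $N$, with probability at least $1-e^{-cN}$. For every $K$-fair adaptive walk with a uniformly random start, the law of the end point is at total variation distance at least $1-e^{-cN}$ from the uniform law on $\mathcal O$. Its entropy is at most $\ln|\mathcal O|-cN$.*

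The mechanism is the following. Flipping $k\ll N$ spins of an optimum moves the other stabilities by about $\sqrt{k/N}$. In a typical optimum this destabilizes about $\sqrt{kN}$ spins, while only $k$ flips lead back. Since $\sqrt{kN}\gg k\ln(N/k)$, this happens for *every* choice of the $k$ spins.

The same comparison underlies the isolation of solutions of the binary perceptron [15]. Entropic barriers have been used to bound hitting times in planted problems [16]. Here the barrier must hold simultaneously around exponentially many optima, none of which is planted.

The paper is organized as follows. Sec. 2 defines repelling optima and Sec. 3 counts them. Sec. 4 shows that fair walks avoid them, which proves Theorem 1. Sec. 5 bounds the average number of pairs of optima, and Sec. 6 deduces Theorem 2. Sec. 7 lists what remains open.

## 2 The formalism

Throughout, $N$ is large and $c,C$ denote positive constants that may change from line to line. They depend on $h$ only through an upper bound on $|h|$. We write $s^R$ for $s$ with the spins in $R$ flipped, and $\mathrm{vol}(k)$ for the size of a Hamming ball of radius $k$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

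For fixed $s$, the vector $\Delta(s)$ is Gaussian with mean $hs$ and covariance
$$A\,\mathrm{Id}+B\,\mathbf 1\mathbf 1^{T},\qquad A=v\binom{N-2}{p-1}\sim\frac p2,\qquad B=v\binom{N-2}{p-2}\sim\frac{p(p-1)}{2N}. \tag{3}$$
The fitness is determined by the sum of the stabilities:
$$pF(s)=\sum_i\Delta_i(s)+(p-1)h\sum_is_i. \tag{4}$$

Extend $F$ to $[-1,1]^N$ by formula (1). The symmetric tensor of couplings, evaluated on $p$ unit vectors, is Gaussian with variance at most $CN^{1-p}$. A union bound over a net of size $e^{CN}$ shows that its injective norm is at most $CN^{1-p/2}$ with probability at least $1-e^{-2N}$. Hence, for a suitable $C_0\ge1$, the event
$$\mathcal E=\Big\{\|\nabla F(x)\|_2\le C_0\sqrt N\ \text{ and }\ \|\nabla^2F(x)\|_{\rm op}\le C_0\ \text{ for all }x\in[-1,1]^N\Big\}$$
has probability at least $1-e^{-2N}$.

Besides Slepian's inequality and Prékopa's theorem on marginals of log-concave functions, we use two standard Gaussian inequalities [17].

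*Hypercontractivity.* If $X,X'$ are jointly Gaussian vectors whose canonical correlations are at most $\rho$, then
$$\mathbb P(X\in\mathcal B,\ X'\in\mathcal B')\le\big[\mathbb P(X\in\mathcal B)\,\mathbb P(X'\in\mathcal B')\big]^{1/(1+\rho)}. \tag{5}$$

*Concentration.* If $g$ is a standard Gaussian vector, then
$$\mathbb P(g\in\mathcal A)\;\mathbb P\big(\mathrm{dist}(g,\mathcal A)\ge y\big)\le e^{-y^2/4}. \tag{6}$$

Let $b,\delta>0$ be constants, to be fixed in Proposition 4, and let $r\ge1$.

**Definition.** An optimum $\tau$ is *$r$-repelling* if every set $R$ with $r\le|R|\le\delta N$ satisfies the following two conditions, where $u=\sqrt{|R|/N}$.

**(R1)** At least $buN$ spins $j\notin R$ have $\Delta_j(\tau)\le u$ and $\Delta_j(\tau^R)\le-u$.

**(R2)** $\displaystyle\sum_{i\in R}\big|\Delta_i(\tau^R)+\Delta_i(\tau)\big|\le\sqrt u\,|R|$.

Let $\mathcal R_r$ be the set of $r$-repelling optima. By (R1), no optimum lies at a distance between $r$ and $\delta N$ from a point of $\mathcal R_r$.

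## 3 Average number of repelling optima

**Proposition 4.** *There are $b,\delta,c>0$, with $\sqrt\delta\le b/2\le 1/4$, such that for all $1\le r\le\delta N$ and all Borel sets $E$,*
$$\langle|\mathcal O_E\setminus\mathcal R_r|\rangle\le e^{-c\sqrt{rN}}\langle|\mathcal O_E|\rangle+e^{-N}.$$

*Proof.* The complement of $\mathcal E$ contributes at most $2^Ne^{-2N}\le e^{-N}$. Fix a state $\tau$ and an integer $1\le k\le\delta N$. Write $u=\sqrt{k/N}$, $\Delta=\Delta(\tau)$ and $\Delta^0=\Delta-h\tau$.

*Step 1: there are many small stabilities.* Condition on $\tau\in\mathcal O$ and on all the sums $\Delta_{2l-1}+\Delta_{2l}$, and also on $\Delta_N$ if $N$ is odd. By (4) this fixes the energy. On $\mathcal E$ we have $\sum_i\Delta_i\le C_0N$, so we may assume that at least $N/4$ pairs have sum at most $5C_0$.

By (3), the density of $\Delta$ is $\exp(-\|\Delta^0\|^2/2A)$ times a function of $\sum_i\Delta_i$. The pairs are therefore conditionally independent. In a pair with sum $y\le5C_0$, the first entry has a density on $[0,y]$ whose maximum is at most $C$ times its minimum. That entry is at most $u$ with probability at least $cu$.

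By the Chernoff bound there is $c_0>0$ such that, except with conditional probability $e^{-cuN}$,
$$\#\{j:0\le\Delta_j\le u\}\ge c_0uN. \tag{7}$$

In the next two steps we condition on the whole vector $\Delta$, assume $\|\Delta\|_2\le C_0\sqrt N$, and fix a set $R$ of size $k$.

*Step 2: condition (R2).* For $i\in R$ put $e_i=\Delta_i(\tau^R)+\Delta_i(\tau)$. The field cancels, and $e_i$ is twice the sum of $J_I\tau_I$ over the sets $I\ni i$ with $|I\cap R|$ even. So for any choice of signs,
$$T=\sum_{i\in R}\pm e_i=\sum_Ic_IJ_I\tau_I,$$
where $|c_I|\le2p$, and $c_I=0$ unless $|I\cap R|\ge2$. Counting such sets gives
$$\mathrm{Var}\,T\le\frac{Ck^2}{N},\qquad|\mathrm{Cov}(T,\Delta_j)|\le\begin{cases}Ck/N,&j\in R,\\ Ck^2/N^2,&j\notin R.\end{cases}$$
The vector of these covariances has norm at most $Ck^{3/2}/N$. The covariance matrix of $\Delta$ is at least $A\,\mathrm{Id}$. Hence the conditional mean of $T$ is at most $Cuk$ in absolute value, which is less than $\sqrt u\,k/2$ for small $\delta$. Conditioning does not increase the variance, so $T>\sqrt u\,k$ has conditional probability at most $e^{-cuN}$.

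The number of choices of $R$ and of the signs is
$$\binom Nk2^k\le\exp\big(Nu^2\ln(2e/u^2)\big). \tag{8}$$
For small $\delta$ this is at most $e^{cuN/2}$. Therefore
$$\mathbb P\big(\text{(R2) fails for some }R\text{ of size }k\ \big|\ \Delta\big)\le e^{-cuN}. \tag{9}$$

*Step 3: condition (R1).* Suppose that (7) holds. For $j\notin R$ put
$$D_j=\Delta_j(\tau^R)-\Delta_j(\tau)=-2\sum_{I\ni j,\ |I\cap R|\text{ odd}}J_I\tau_I.$$
For a vector indexed by $R^c$, a bar denotes its mean and a tilde denotes the vector minus its mean. Let $\Pi$ be the corresponding projection. Fix two spins outside $R$, and let $\pi$ be the fraction of the $(p-1)$-subsets of the other $N-2$ spins that meet $R$ in an odd number of points. For small $\delta$ we have $cu^2\le\pi\le Cu^2\le1/2$.

Before conditioning, subtracting off-diagonal from diagonal covariances gives
$$\mathrm{Cov}(\tilde\Delta^0)=A\Pi,\qquad\mathrm{Cov}(\tilde D)=4A\pi\Pi,\qquad\mathrm{Cov}(\tilde D,\tilde\Delta^0)=-2A\pi\Pi.$$
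By symmetry under permutations of $R^c$, both $\tilde D$ and $\tilde\Delta^0$ are uncorrelated with $\bar\Delta^0$ and with each $\Delta_i$, $i\in R$. After enlarging the probability space we can thus write
$$D_j=\bar D-2\pi\tilde\Delta^0_j+\varsigma\,(\xi_j-\bar\xi),\qquad\varsigma=2\sqrt{A\pi(1-\pi)}\ge cu,$$
where the $\xi_j$ are independent standard Gaussians, independent of $\Delta$.

On $\mathcal E$ we have $\|D\|_2\le2C_0\sqrt k$, so $|\bar D|\le Cu$. If $0\le\Delta_j\le u$, then $|\tilde\Delta^0_j|\le C$, and consequently
$$\Delta_j(\tau^R)\le Cu+\varsigma\,(\xi_j-\bar\xi).$$
We have $\bar\xi\ge-1$ except with probability $e^{-N/4}$. In that case $\Delta_j(\tau^R)\le-u$ as soon as $\xi_j\le-C'$, for a constant $C'$.

For small $\delta$, at least $c_0uN/2$ of the spins in (7) lie outside $R$. Take $b=\min\{1/2,\ c_0\Phi(-C')/4\}$. By the Chernoff bound, the conditional probability that $\mathcal E$ holds and (R1) fails for $R$ is at most $e^{-cuN}$. By (8), after decreasing $\delta$, the same kind of bound holds for the union over all $R$ of size $k$.

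Summing the three estimates over $k\ge r$ gives
$$\mathbb P\big(\mathcal E,\ \tau\in\mathcal O_E\setminus\mathcal R_r\big)\le e^{-c\sqrt{rN}}\,\mathbb P(\tau\in\mathcal O_E).$$
It remains to sum over $\tau$. ∎

The case $r=1$ sharpens the dip observed in [6]. In the averaged count, all but a fraction $e^{-c\sqrt N}$ of the optima have no other optimum within distance $\delta N$.

These optima are also unstable to a single mutation. At distance $k\le\delta N$ from one of them, the odds that the random adaptive walk steps inward are at most $\sqrt{k/N}/b\le1/2$. Compare the distance with a birth-and-death chain. A walk started at a neighbour of the optimum then escapes beyond distance $\delta N$ with probability at least $1-2/(b\sqrt N)$.

## 4 Walks near repelling optima

For the natural adaptive walk, the distance to an optimum need not drift outward, because a flipped spin of large stability is quickly restored. We therefore give such spins little weight.

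Put $x=b/(24K)$ and $\delta_1=\min\{x^4,\delta/8\}$. For $\tau\in\mathcal O$ define
$$W_\tau(\tau^R)=\sum_{i\in R}w_i,\qquad w_i=\frac{x}{x+\Delta_i(\tau)}\in(0,1].$$
Clearly $W_\tau(\tau^R)\le|R|$. On $\mathcal E$, the Cauchy–Schwarz inequality gives
$$|R|^2\le W_\tau(\tau^R)\sum_{i\in R}\frac1{w_i}\le W_\tau(\tau^R)\Big(1+\frac{C_0}x\Big)\sqrt{|R|N}.$$
So there is a constant $\phi\in(0,\delta_1]$ such that, on $\mathcal E$,
$$W_\tau(\tau^R)\le2\phi N\quad\Longrightarrow\quad|R|\le\delta_1N. \tag{10}$$
Choose $\alpha\in(0,\phi]$ with $\mathrm{vol}(\alpha N)\le e^{\phi N/2}$, and define
$$\mathcal R=\mathcal R_{\alpha N}.$$
Theorem 1(b) is now Proposition 4 with $r=\alpha N$.

**Lemma 5.** *Assume $\mathcal E$ and let $\tau\in\mathcal R$. Along any $K$-fair walk, $\exp(-W_\tau(s_t))$ is a supermartingale as long as $\phi N\le W_\tau(s_t)\le2\phi N$.*

*Proof.* Write $s_t=\tau^R$. By (10), $\alpha N\le|R|\le\delta_1N$. Thus (R1) and (R2) apply, and $u\le\sqrt u\le x$.

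Let $a_*$ be the least value of $a_t(j)$ among the spins provided by (R1). Each of these spins has $w_j\ge1/2$, so
$$\Lambda_{\rm out}:=\sum_{j\notin R}w_ja_t(j)\ge\tfrac12\,buNa_*.$$
Each of them also has $\Delta_j(s_t)\le-u$. By (2), $a_t(i)\le K(1+|\Delta_i(s_t)|/u)\,a_*$ for every $i$. For $i\in R$,
$$w_i|\Delta_i(s_t)|\le w_i\Delta_i(\tau)+|e_i|\le x+|e_i|,$$
with $e_i$ as in Step 2 above. Using (R2) and $|R|=u^2N$, we get
$$\Lambda_{\rm in}:=\sum_{i\in R}w_ia_t(i)\le Ka_*uN\,(u+x+\sqrt u)\le\tfrac18\,buNa_*\le\tfrac14\Lambda_{\rm out}.$$
For $w\in[0,1]$ we have $e^{-w}-1\le-w/2$ and $e^w-1\le2w$. The expected relative change of $e^{-W_\tau}$ in one step is therefore at most $-\Lambda_{\rm out}/2+2\Lambda_{\rm in}\le0$. ∎

To follow an adaptive walk to its end we need a bound on its length. A subexponential bound suffices. The argument is a crude form of the one used in the smoothed analysis of local search [18].

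**Lemma 6.** *With probability at least $1-2e^{-2N}$, the event $\mathcal E$ holds and every path of single flips with strictly increasing fitness has at most $e^{C\sqrt N}$ steps.*

*Proof.* Let $k=\lceil\sqrt N\rceil$. Such a path is self-avoiding, so any $2^k$ consecutive steps flip more than $k$ distinct spins. Let $j_1,\dots,j_k$ be the first $k$ of these spins, and let $s^l$ be the state just before the first flip of $j_l$. The states $s^l$ agree outside $S=\{j_1,\dots,j_k\}$. There are thus at most $2^NN^k2^{k^2}\le e^{CN}$ choices of $(j_l,s^l)_{l\le k}$.

Fix one choice. The couplings with $I\cap S=\{j_l\}$ occur in $\Delta_{j_l}(s^l)$ and in none of the other $k-1$ stabilities. Given all remaining couplings, the $k$ stabilities are independent Gaussians of variance at least $c$. They are all at most $y$ in absolute value with probability at most $(Cy)^k$.

Take $y=e^{-C'\sqrt N}$ with $C'$ large. Except with probability $e^{-2N}$, every stretch of $2^k$ steps gains at least $2y$. On $\mathcal E$ we have $|F|\le C_0N$, which bounds the number of stretches. ∎

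*Proof of Theorem 1(a).* We work on the event of Lemma 6.

We first show that the start is far from $\mathcal R$. Take a maximal subset of $\mathcal R$ with pairwise distances greater than $\delta N$. It has at most $2^N/\mathrm{vol}(\delta N/2)$ elements. Every point of $\mathcal R$ is within $\delta N$ of this subset, and hence within $\alpha N$ of it. Since $\delta_1+\alpha\le\delta/4$, the probability that $s_0$ is within $\delta_1N$ of $\mathcal R$ is at most
$$\mathrm{vol}(\delta N/4)/\mathrm{vol}(\delta N/2)\le e^{-cN}.$$
Otherwise (10) gives $W_\tau(s_0)>2\phi N$ for every $\tau\in\mathcal R$.

Suppose the walk then comes within $\alpha N$ of some $\tau\in\mathcal R$, so that $W_\tau\le\phi N$. The function $W_\tau$ changes by at most one per step. So there is an earlier time $t$ with
$$2\phi N-1<W_\tau(s_t)\le2\phi N, \tag{11}$$
after which $W_\tau$ falls to $\phi N$ without exceeding $2\phi N$. Given the past up to time $t$, Lemma 5 and optional stopping bound the probability of this fall by $e^{1-\phi N}$.

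By (10), any two points of $\mathcal R$ that satisfy (11) at the same time $t$ are within $\delta N$ of each other, and hence within $\alpha N$. There are therefore at most $\mathrm{vol}(\alpha N)\le e^{\phi N/2}$ of them. A union bound over these points and over $t\le e^{\phi N/4}$ gives probability at most $Ce^{-\phi N/4}$. This proves the first assertion.

By Lemma 6 an adaptive walk stops well within this time, which proves the second. ∎

The proof applies equally to any starting state at distance more than $\delta N/8$ from $\mathcal R$, even one chosen with knowledge of the couplings.

## 5 Average number of pairs of optima

To pass from averages to a single sample we need a lower bound on the actual number of optima. We begin with a second moment bound. In this section $h=0$.

Put $X(s)=\sqrt{2/p}\,\Delta(s)$, and let $\mathcal M_\kappa$ be the number of states with $X_i\ge\kappa$ for all $i$. By (3) and Laplace's method, $\langle\mathcal M_\kappa\rangle=e^{Nf(\kappa)+o(N)}$, where
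$$f(\kappa)=\ln2+\max_\mu\Big[\ln\Phi(\mu-\kappa)-\frac{\mu^2}{2(p-1)}\Big].$$
At the unique maximizer $\mu$, set
$$a=\mu-\kappa,\qquad\lambda=\frac{\varphi(a)}{\Phi(a)}=\frac\mu{p-1}. \tag{12}$$
The quantities $f$, $a$ and $\lambda$ are continuous in $\kappa$, and $f(0)>0$.

The numerical solution in [6] indicates that, at the typical energy, pairs of optima are dominated by zero overlap. Related computations for $p=2$ appear in [19]. We need the following statement, which we prove analytically for all $p$.

**Lemma 7.** *For every $p\ge2$ and all sufficiently small $\kappa\ge0$, we have $\langle\mathcal M_\kappa^2\rangle\le e^{o(N)}\langle\mathcal M_\kappa\rangle^2$.*

*Proof.* For states $s,s'$ put $t_i=s_is_i'$ and $q=N^{-1}\sum_it_i$. The number of pairs with overlap $q$ is at most $4^Ne^{-NS(q)}$, where
$$S(q)=\tfrac{1+q}2\ln(1+q)+\tfrac{1-q}2\ln(1-q)\ge\frac{q^2}2+\frac{q^4}{12}.$$
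Up to errors of operator norm $O(1/N)$, the vectors $X=X(s)$ and $X'=X(s')$ have covariances
$$\mathrm{Cov}(X)=\mathrm{Id}+\tfrac{p-1}N\mathbf 1\mathbf 1^T,\qquad\mathrm{Cov}(X,X')=q^{p-1}\mathrm{diag}(t)+\tfrac{p-1}Nq^{p-2}\,tt^T. \tag{13}$$

*Decoupling the sites.* Let $(Z_i,Z_i')$ be independent centred Gaussian pairs with variances $1+C/N$ and covariance $t_iq^{p-1}$. Let $(Y,Y')$ be an independent centred Gaussian vector with covariance
$$\frac{p-1}N\Big[\mathbf 1\mathbf 1^T\oplus\mathbf 1\mathbf 1^T+\tfrac12|q|^{p-2}\,\omega_\pm\omega_\pm^T\Big],\qquad\omega_\pm=(t,\pm t),$$
where the sign is that of $q^{p-2}$.

For large $C$, the covariance of $(Z+Y,Z'+Y')$ minus that of $(X,X')$ is positive semidefinite, with diagonal entries $O(1/N)$. So the first vector has the law of the second plus independent noise. With probability at least $1/2$, all entries of the noise are at most $N^{-1/3}$ in absolute value. The probability $P_q$ that both states are counted by $\mathcal M_\kappa$ therefore satisfies
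$$P_q\le2\,\mathbb P\big(Z_i+Y_i\ge\kappa-N^{-1/3}\text{ and }Z_i'+Y_i'\ge\kappa-N^{-1/3}\text{ for all }i\big). \tag{14}$$

Let $Q_\rho(y,y')$ be the probability that two standard Gaussians of correlation $\rho$ exceed $-y$ and $-y'$ respectively. Below we exhibit continuous functions $\chi,\theta$ on $[-1,1]$ such that, for $|\rho|<1$ and all $y,y'$,
$$Q_\rho(y,y')\le\Phi(a)^2\exp\big\{\chi(\rho)+\lambda\theta(\rho)(y+y'-2a)\big\}. \tag{15}$$
Insert (15) into (14) conditionally on $(Y,Y')$, and then take the Gaussian average. Using (12), we obtain, uniformly in $q$,
$$N^{-1}\ln P_q\le2\big(f(\kappa)-\ln2\big)+\Gamma(q)+o(1),$$
$$\Gamma(q)=\overline\chi+(p-1)\lambda^2\Big[(\overline\theta-1)^2+(q^{p-2})_+\,\overline{t\theta}^{\,2}\Big]. \tag{16}$$
Here bars denote averages over $i$, with $\chi$ and $\theta$ evaluated at $t_iq^{p-1}$.

It suffices to prove $\Gamma(q)\le S(q)$. For even $p$ we may assume $q\ge0$, since $s'$ and $-s'$ have the same stabilities.

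*The case $p\ge3$.* Use (5) for $\rho\ge0$, Slepian's inequality for $\rho\le0$, and the concavity of $\ln\Phi$. These give (15) with
$$\theta(\rho)=\frac1{1+\rho_+},\qquad\chi(\rho)=-2\big(1-\theta(\rho)\big)\ln\Phi(a).$$
At $\kappa=0$ we have $a>0.76$, because $2\varphi(0.76)/\Phi(0.76)>0.769$. Then $\Phi(a)>0.776$ and
$$(p-1)\lambda^2=\frac{a\varphi(a)}{\Phi(a)}\le\frac{\varphi(1)}{0.776}.$$
So, for small $\kappa$, we have $-\ln\Phi(a)<0.26$ and $(p-1)\lambda^2<0.32$.

Put $m=(1+q)q^{p-1}/(1+q^{p-1})$. Then $\overline\theta=1-m/2$ and $\overline{t\theta}=q-m/2$. If $p$ is odd and $q<0$, then $m\le q^2$ and
$$\Gamma\le0.26\,m+0.08\,m^2\le q^2/2.$$
If $q\ge0$, then
$$\Gamma\le0.26\,m+0.08\big[m^2+q(2q-m)^2\big],\qquad0\le m\le m_*:=\frac{q^2(1+q)}{1+q^2}.$$
This bound is convex in $m$, so we check the endpoints. At $m=0$ it equals $0.32\,q^3$. At $m=m_*$ we use $q^2\le m_*\le\min\{q,\,1.21q^2\}$ and $q(2-q)^2\le32/27$. The bound is then at most
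$$\big[0.26\times1.21+0.08\,(1+32/27)\big]q^2\le0.49\,q^2.$$
Thus $\Gamma\le q^2/2\le S$.

*The case $p=2$.* The function $\ln Q_\rho$ is concave by Prékopa's theorem. Its tangent plane at $(a,a)$ gives (15) with $\chi=\ln\psi$, where
$$\psi(\rho)=\frac{Q_\rho(a,a)}{\Phi(a)^2}=1+\lambda^2\int_0^\rho\frac{e^{a^2z/(1+z)}}{\sqrt{1-z^2}}\,dz,\qquad\theta(\rho)=\frac{\Phi\big(a\sqrt{(1-\rho)/(1+\rho)}\big)}{\Phi(a)\,\psi(\rho)}.$$
The ratio $\varphi/\Phi$ equals $0.509\ldots$ at $0.5$ and $0.5058\ldots$ at $0.5065$. Since $\lambda=a+\kappa$, for small $\kappa\ge0$ we have
$$1/4<a^2\le\lambda^2<0.257.$$

We first bound $\overline\chi$. For $z\ge0$,
$$e^{a^2z/(1+z)}\le(1+z)^{a^2}\le1+\lambda^2z\le\psi(z).$$
Integrating $\psi'/\psi$ gives $\ln\psi(q)\le\lambda^2\arcsin q$.

For $0\le z\le q$, the integrand at $-z$ is at least $1-a^2z/(1-z)$. Together with $\ln\psi\le\psi-1$, this gives
$$(1-q)\ln\psi(-q)\le-\lambda^2\big(q-q^2-a^2q^2/2\big).$$
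Since $\arcsin q\le q+(\frac\pi2-1)q^3$, we conclude that
$$\overline\chi\le\lambda^2\Big[\Big(1+\frac{a^2}4\Big)q^2+\Big(\frac\pi2-1\Big)q^3\Big]. \tag{17}$$

The bracket in (16) equals $(U_+^2+U_-^2)/2$, where $U_\pm=(1\pm q)\theta(\pm q)-1$. By continuity we may assume $q<1$. Put $y=\sqrt{(1-q)/(1+q)}$, so that $1-q\le y\le1/(1+q)$. Concavity of $\Phi$ on $[0,\infty)$ gives
$$1-\frac q2\le\frac{\Phi(ay)}{\Phi(a)}\le1-\frac{a\lambda q}{1+q},\qquad1\le\frac{\Phi(a/y)}{\Phi(a)}\le\frac1y.$$
The integral formula and the bound on $\ln\psi$ give
$$1+\lambda^2q\le\psi(q)\le1+q,\qquad\frac1{1+q}\le1-\lambda^2\arcsin q\le\psi(-q)\le1.$$
It follows that
$$-q/2\le U_+\le(1-a\lambda-\lambda^2)\,q\le q/2,\qquad|U_-|\le q.$$
The bracket is thus at most $5q^2/8$. With (17),
$$\Gamma(q)\le0.4342\,q^2+0.147\,q^3\le\frac{q^2}2+\frac{q^4}{12}.$$
The last step holds because $0.0658-0.147q+q^2/12$ has negative discriminant. ∎

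## 6 Number of optima in a typical sample

A second moment bound with a loss $e^{o(N)}$ gives only an event of probability $e^{-o(N)}$. We boost it by concentration, following an idea of Frieze [20]. A small perturbation of the couplings can destroy an individual optimum. A gapped optimum, however, typically lies in a well of macroscopic depth, and the well still contains an optimum afterwards.

**Lemma 8.** *Let $\kappa>0$ and $\mathcal B_N\subset[\kappa,\infty)^N$ be Borel sets. Let $\mathcal M$ be the number of states whose zero-field stability vector lies in $\mathcal B_N$. Assume $\langle\mathcal M\rangle\ge1$ and $\langle\mathcal M^2\rangle\le e^{o(N)}\langle\mathcal M\rangle^2$.*

*Then for every $\gamma>0$ there is $c>0$ such that, with probability at least $1-e^{-cN}$, the landscape has at least $e^{-\gamma N}\langle\mathcal M\rangle$ optima for each $|h|\le\kappa/4$. For $h=0$, these optima may be chosen with energy densities within $\gamma$ of the set $\{-\sum_i\Delta_i/(pN):\Delta\in\mathcal B_N\}$.*

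*Proof.* Let $\mathcal M'\le\mathcal M$ count only the states that also satisfy (R2) for all $1\le|R|\le\delta N$. By (9),
$$\langle\mathcal M'\rangle\ge\tfrac12\big(\langle\mathcal M\rangle-e^{-N}\big)\ge\tfrac14\langle\mathcal M\rangle.$$
By the Paley–Zygmund inequality, the event $\mathcal A=\{\mathcal M'\ge\langle\mathcal M\rangle/8\}$ has probability $e^{-o(N)}$.

Choose $\delta_2\le\min\{\delta,(\kappa/2)^4\}$ so small that $\mathrm{vol}(\delta_2N)\le e^{\gamma N/2}$ and $\zeta:=\kappa\delta_2/5<\gamma$. Apply (6) to the normalized couplings $g=J/\sqrt v$. With probability at least $1-e^{-cN}$, there is $g'\in\mathcal A$ with $\|g-g'\|_2\le\zeta\sqrt N$. Let $F'$ be the zero-field fitness built from $g'$. Since $v\binom Np\le N/2$, it differs from the zero-field part of $F$ by at most $\zeta N$ at every state.

Let $\tau$ be counted by $\mathcal M'$ for $F'$. By (R2), every nonempty $R$ with $|R|\le\delta_2N$ contains a spin whose stability at $\tau^R$ is at most $-\kappa/2$. Restoring that spin gains at least $\kappa$. By induction,
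$$F'(\tau^R)\le F'(\tau)-\kappa|R|.$$
For $|R|=k:=\lfloor\delta_2N\rfloor$ this yields
$$F(\tau^R)-F(\tau)\le-\kappa k+2|h|k+2\zeta N<0.$$
So the maximizer of $F$ over the ball of radius $k$ around $\tau$ is not on the boundary, and is a local optimum. For $h=0$ its fitness is within $\zeta N$ of $F'(\tau)$. Each optimum arises in this way from at most $\mathrm{vol}(k)$ states $\tau$. ∎

*Proof of Theorem 2.* Let $c_1$ be the constant of Theorem 1(b), chosen uniformly for $|h|\le1$ and at most $1$. If $\langle|\mathcal O_E|\rangle\ge1$, Markov's inequality gives
$$|\mathcal O_E\setminus\mathcal R|\le e^{-c_1N/2}\langle|\mathcal O_E|\rangle$$
with probability at least $1-2e^{-c_1N/2}$. It is therefore enough to show that, with probability at least $1-e^{-cN}$,
$$|\mathcal O_E|\ge e^{-c_1N/3}\langle|\mathcal O_E|\rangle. \tag{18}$$

*(a)* Here $E=\mathbb R$. Choose $\kappa\in(0,1)$ so small that Lemma 7 applies, $f(\kappa)>0$ and $f(-\kappa)-f(\kappa)\le c_1/8$. Put $h_0=\kappa/4$.

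An optimum in a field $|h|\le h_0$ is counted by $\mathcal M_{-\kappa}$, so $\langle|\mathcal O|\rangle\le e^{Nf(-\kappa)+o(N)}$. On the other hand, Lemmas 7 and 8 with $\gamma=c_1/8$ give
$$|\mathcal O|\ge e^{N(f(\kappa)-c_1/8)-o(N)}.$$
This proves (18).

*(b)* We may assume $\eta<\ln2$. Optima have negative energy at $h=0$, so $E$ contains a point $\epsilon_*<0$. For small $\zeta>0$, let $\mathcal B_N$ be the image of the set
$$\Big\{\Delta\in(0,\infty)^N:\ -\tfrac1{pN}\sum_i\Delta_i\in E,\ \ \|\Delta\|_2\le C_0\sqrt N\Big\}$$
under the map $\Delta\mapsto(1-\zeta)\Delta+\zeta p|\epsilon_*|\mathbf 1$. Vectors in $\mathcal B_N$ have all entries at least $\zeta p|\epsilon_*|$. Their energies lie at a fixed positive distance from the complement of $E$.

On this set the map changes the Gaussian density (3) and the volume by factors $e^{O(\zeta N)}$. We can therefore choose $\zeta$ so that the count $\mathcal M$ of Lemma 8 satisfies
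$$\langle\mathcal M\rangle\ge e^{-N\min\{\eta/2,\ c_1/8\}}\langle|\mathcal O_E|\rangle.$$
In particular $\mathbb P(\Delta(s)\in\mathcal B_N)=e^{-LN}$ with $L\le\ln2-\eta/2$.

By (13), the canonical correlations of the stability vectors of two states with overlap $q$ are at most $\min\{1,\ p|q|^{p-2}+o(1)\}$. By (5), the probability that both vectors lie in $\mathcal B_N$ is at most
$$\exp\Big\{-2LN+N\min\big\{L,\ 2p|q|^{p-2}\big\}+o(N)\Big\}.$$

Choose $q_0<1$ with $S(q_0)\ge\ln2-\eta/2$. Then choose $p_0\ge4$ such that $2p\,q_0^{p-4}\le1/2$ for all $p\ge p_0$. For $|q|\ge q_0$ we have $L\le S(q)$. For $|q|\le q_0$ we have $2p|q|^{p-2}\le q^2/2\le S(q)$.

Hence $\langle\mathcal M^2\rangle\le e^{o(N)}\langle\mathcal M\rangle^2$, and Lemma 8 with small $\gamma$ proves (18). ∎

## 7 Conclusion

The optima that dominate the counts of [6] are not the end points of fair adaptive walks, for any $p\ge2$ and any field. They have so many weakly stable spins that every state at a small macroscopic distance offers far more uphill moves away from them than moves back. No temperature schedule overcomes this barrier in subexponential time. In zero or weak field, the walks consequently select an exponentially small fraction of the optima of a typical sample.

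Three questions remain open.

1. Theorem 2 relies on the typical number of optima being close to its average on the exponential scale. For stronger fields, and for prescribed energies at small $p$, we have proved only the averaged statement of Theorem 1(b).
2. The greedy and reluctant walks violate (2), and we make no claim about them.
3. We have shown that the end point of a fair adaptive walk is not repelling. We have not shown that its stabilities have the linear pseudogap seen in simulations [8, 9].
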